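# A Short Proof of Superefficiency in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amari's superefficiency theorem concerns blind separation with nonlinearities that have zero mean at the sources. It states that the covariance between two channels is of order $1/t^2$ after batch estimation from $t$ examples, and of order $\eta^2$ in on-line learning at rate $\eta$. We derive both statements from one orthogonality lemma. No standardized estimating function is needed, no covariance coefficient is computed, and the remainder terms are bounded under explicit hypotheses.

The original statement identifies two quantities, the covariance of the recovery errors and that of the outputs. We prove it for the errors without any symmetry of the sources, and for the outputs when the sources are symmetric and the nonlinearities odd. For the outputs it is false in general, even for maximum likelihood, as an explicit example shows.

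**Index Terms**—Bias, blind source separation, estimating function, independent component analysis, on-line learning, superefficiency.

## I. INTRODUCTION

Independent signals can be recovered from unknown linear mixtures by solving an estimating equation or by following a natural gradient rule. Pham and Garat [2] analyzed the accuracy of the first method. Cardoso and Laheld [3] and Amari, Chen, and Cichocki [4] studied adaptive rules and their stability. The mean squared errors are of order $1/t$ and $\eta$, respectively. Amari [1] discovered that covariances between different channels can be of the much smaller orders $1/t^2$ and $\eta^2$, and called this superefficiency.

The proof in [1] has two branches. For batch estimation, it inverts the Hessian, constructs a standardized estimating function, and evaluates the covariances of that function. For on-line learning, it derives a Lyapunov equation and examines its four-by-four blocks. The orders of the remainders are obtained formally. Zhang, Amari, and Cichocki [5] carried the method of standardized functions over to blind deconvolution.

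Here both calculations are replaced by one observation. The $(a,b)$ entry of the estimating function lies in a space of random variables attached to the set $\{a,b\}$. Different sets give orthogonal spaces, and the Hessian never moves an entry out of its space. Section III proves this in a few lines. Sections IV and V supply the remainder bounds, and Section VI corrects the statement for the outputs.

The ingredients have earlier sources. The orthogonal spaces are Hoeffding's [6], and the pairwise structure of the Hessian is familiar from [1]–[4]. The batch expansion is the classical second-order one [7]. Moment recursions for on-line learning go back to Amari [8]. Rigorous expansions in the learning rate, including a bias of order $\eta$, were obtained under other hypotheses by Dieuleveut, Durmus, and Bach [9] and by Allmeier and Gast [10]. No result of these papers is assumed below.

## II. STATEMENT OF THE PROBLEM AND MAIN RESULTS

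Let $s=(s_1,\dots,s_n)^T$ have independent components with means $0$ and variances $\sigma_a^2$. We observe $x(t)=As(t)$, where $A$ is nonsingular and the $s(t)$ are independent copies of $s$. Put

$$F(y)=\varphi(y)y^T-I,\qquad \varphi(y)=[\varphi_1(y_1),\dots,\varphi_n(y_n)]^T .$$

The scales of the sources are fixed by $E[\varphi_a(s_a)s_a]=1$, so that $E[F(s)]=0$. Batch estimation and on-line learning (from a nonrandom $W_1$) are given by

$$\sum_{i=1}^t F(W_tx(i))=0, \tag{2.1}$$

$$W_{t+1}=W_t-\eta F(W_tx(t))W_t . \tag{2.2}$$

The relative error is $X_t=W_tA-I$. We drop the subscript $t$ when writing its entries. For a new example $s$, independent of $W_t$, the output is $y=s+\Delta s$ with $\Delta s=X_ts$. For $a\ne b$, the covariances of the errors and of the outputs are

$$V_{ab}=E[\Delta s_a\Delta s_b]=\sum_c\sigma_c^2E[X_{ac}X_{bc}], \tag{2.3}$$

$$U_{ab}=E[y_ay_b]=V_{ab}+\sigma_b^2E[X_{ab}]+\sigma_a^2E[X_{ba}]. \tag{2.4}$$

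Lemma 2 of [1] equates the two, and the subsequent proofs there evaluate (2.3).

The expansions in [1] presuppose smoothness and moments, and the analysis is local. We make both points precise.

*Regularity:* Put $g(s,X)=F(s+Xs)$, and let $|\cdot|$ denote the Euclidean (Frobenius) norm. We assume that the $\varphi_a$ are of class $C^3$. We also assume that, for $|X|\le\rho_0$, the function $g$ and its first three derivatives in $X$ are bounded by some $M(s)\ge1$ with $E[M^6]<\infty$. This covers, for example, $\tanh$ and polynomials when the sources have enough moments. Taylor's formula gives

$$g(s,X)=F(s)+g_1(s)X+g_2(s)(X,X)+O(M|X|^3), \tag{2.5}$$

with $g_1(s)$ a linear and $g_2(s)$ a bilinear map on matrices. Write $K=E[g_1]$ and $H=E[g_2]$. As in [1], $K$ is assumed invertible. For on-line learning, the solution is also assumed stable. Since $K$ is symmetric by (3.1) below, this means that $K$ is positive definite.

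*Locality:* Let $B=\{|X|\le\rho\}$, with $\rho>0$ fixed and sufficiently small. A batch estimator is any measurable choice of $X_t\in B$ that solves (2.1) whenever $B$ contains a solution. For on-line learning, either of the following conventions may be used.

- **L1:** The run starts in $B$, and an update that would leave $B$ is replaced by a point of $B$, for example by rejection, projection, or restart.
- **L2:** Rule (2.2) is used unchanged, and the run stays near the solution in the sense that $\limsup_t E|X_t|^6=O(\eta^3)$.

Constants in $O(\cdot)$ are nonrandom and independent of $t$ and $\eta$. On-line estimates hold for small $\eta$ and all $t\ge t_0(\eta)$.

**Main Result:** *Suppose that*

$$\text{Condition A:}\qquad E[\varphi_a(s_a)]=0\quad\text{for all }a$$

*holds. Then, for $a\ne b$, $V_{ab}=O(1/t^2)$ in batch estimation and $V_{ab}=O(\eta^2)$ in on-line learning.*

Two cases of Condition A are singled out in [1]. The Main Result applies to both, but they differ with respect to $U_{ab}$.

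*Case 1:* Each $\varphi_a$ is the score $-r_a'/r_a$ of the source density $r_a$. Then $U_{ab}$ can be of exact order $1/t$ and $\eta$ (Theorem 4).

*Case 2:* The sources are symmetric and the $\varphi_a$ are odd. Then $U_{ab}$ obeys the same bounds as $V_{ab}$ (Theorem 3).

## III. ORTHOGONALITY OF THE ESTIMATING FUNCTION

Differentiating $g$ and using the independence of the centered sources, we get

$$(KX)_{ab}=E[\varphi_a'(s_a)(Xs)_as_b+\varphi_a(s_a)(Xs)_b]=E[\varphi_a'(s_a)s_b^2]\,X_{ab}+X_{ba}. \tag{3.1}$$

**Lemma 1:** *Assume Condition A, and let $Z=RF(s)$, where the operator $R$ is a polynomial in $K$. Then $E[Z_{ab}Z_{cd}]=0$ whenever $\{a,b\}\neq\{c,d\}$.*

*Proof:* Let $\mathcal H_{ab}=\mathcal H_{ba}$ be the space of square-integrable functions of $s_a,s_b$ that average to zero over each of these variables separately. For $a=b$, these are the centered functions of $s_a$. If $\{a,b\}\ne\{c,d\}$, some index lies in just one of the two sets, and averaging over that source shows that $\mathcal H_{ab}\perp\mathcal H_{cd}$.

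By Condition A and the choice of scales, $F_{ab}(s)\in\mathcal H_{ab}$ for all $a,b$. By (3.1), $K$ combines the $(a,b)$ entry only with the $(b,a)$ entry, so it preserves this property. Hence $Z_{ab}\in\mathcal H_{ab}$. ∎

Every term of (2.3) has $\{a,c\}\ne\{b,c\}$. It therefore suffices to show that $E[X_t\otimes X_t]$ is, up to the required remainder, a combination of tensors $E[Z\otimes Z]$ with $Z$ as in the lemma.

## IV. SUPEREFFICIENCY OF BATCH ESTIMATORS

**Theorem 1:** *With $Z=K^{-1}F(s)$,*

$$E[X_t\otimes X_t]=\frac1t\,E[Z\otimes Z]+O(1/t^2). \tag{4.1}$$

*Consequently, $V_{ab}=O(1/t^2)$ under Condition A.*

*Proof:* Let a bar denote the mean over $s(1),\dots,s(t)$, and put

$$\delta=|\bar F|+|\bar g_1-K|+|\bar g_2-H|+|\bar M-E[M]| .$$

Each term is the norm of a centered sample mean of variables with finite fourth moments, so $E[\delta^4]=O(1/t^2)$.

On $B$, the derivative of $\bar g$ differs from $K$ by $O(\delta+\rho)$ when $\delta\le1$. Since $\rho$ is small, there is a $\delta_0>0$ such that, for $\delta\le\delta_0$, the map $X\mapsto X-K^{-1}\bar g(X)$ is $\frac12$-Lipschitz on $B$ and moves the origin by at most $\rho/2$. It then maps $B$ into itself. Its unique fixed point is $X_t$, and $|X_t|\le2|K^{-1}\bar F|=O(\delta)$. By (2.5),

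$$0=\bar F+KX_t+(\bar g_1-K)X_t+H(X_t,X_t)+O(\delta^3).$$

Put

$$L=-K^{-1}\bar F,\qquad Q=-K^{-1}\{(\bar g_1-K)L+H(L,L)\}.$$

The equation first gives $X_t=L+O(\delta^2)$. Substituting this back gives

$$X_t=L+Q+O(\delta^3),\qquad X_t\otimes X_t=L\otimes L+L\otimes Q+Q\otimes L+O(\delta^4). \tag{4.2}$$

Both relations also hold when $\delta>\delta_0$, because $X_t=O(1)$, $L=O(\delta)$, and $Q=O(\delta^2)$ on every sample.

Now take expectations. We have $E[L\otimes L]=E[Z\otimes Z]/t$. The entries of $L\otimes Q$ and $Q\otimes L$ are linear combinations of products $\bar u\bar v\bar w$ of three centered sample means, and $E[\bar u\bar v\bar w]=E[uvw]/t^2$. This proves (4.1). Since $K^{-1}$ is a polynomial in $K$, Lemma 1 gives the last assertion. ∎

## V. SUPEREFFICIENCY IN ON-LINE LEARNING

Let $\lambda>0$ be the least eigenvalue of $K$. For small $\eta$, the operator $\Gamma=I-\eta K$ and its tensor powers have norm at most $1-\lambda\eta$. We repeatedly use the following consequence of summing a geometric series, valid for fixed $c>0$ and large $t$:

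$$|z_{t+1}|\le(1-c\eta)|z_t|+O(\eta^{p+1})\quad\Longrightarrow\quad z_t=O(\eta^p). \tag{5.1}$$

**Theorem 2:** *With $Z_j=\Gamma^jF(s)$,*

$$E[X_t\otimes X_t]=\eta^2\sum_{j\ge0}E[Z_j\otimes Z_j]+O(\eta^2). \tag{5.2}$$

*Consequently, $V_{ab}=O(\eta^2)$ under Condition A.*

*Proof:* One step of (2.2) takes an error $X\in B$ to

$$Y=\Gamma X-\eta N,\qquad N=g(s,X)(I+X)-KX .$$

Let $E_s$ denote the average over the new example $s$, and put $G=E[F(s)\otimes F(s)]$. By (2.5), $N=O(M)$ and

$$E_s[N]=P(X)+O(|X|^3),\qquad E_s[N\otimes N]=G+\ell(X)+O(|X|^2), \tag{5.3}$$

where $P(X)=H(X,X)+(KX)X$ is quadratic and $\ell$ is linear.

We first bound the size of the error. Expanding $|Y|^6$ about $\Gamma X$ gives

$$E_s|Y|^6\le(1-\lambda\eta)|X|^6+C(\eta|X|^7+\eta^2|X|^4+\eta^6)\le(1-\lambda\eta/2)|X|^6+O(\eta^4),$$

with $C$ independent of $\rho$. The second inequality uses $C\rho\le\lambda/4$ and Young's inequality $C\eta|X|^4\le\lambda|X|^6/4+O(\eta^3)$. A replacement under L1 only lowers the norm, so (5.1) yields $E|X_t|^6=O(\eta^3)$. Under L2 this bound is assumed.

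From now on, let $X=X_t$ if $X_t\in B$, and $X=0$ otherwise. Let $Y$ be its update by $s(t)$. All of $X,Y,X_t,X_{t+1}$ have sixth moments $O(\eta^3)$, and hence $k$th absolute moments $O(\eta^{k/2})$ for $k\le6$. The pairs $(X,Y)$ and $(X_t,X_{t+1})$ coincide unless $|X_t|>\rho$ or $|Y|>\rho$. That event has probability $O(\eta^3)$. By Hölder's inequality, it contributes $O(\eta^{k/2}\eta^{3-k/2})=O(\eta^3)$ to any of these moments. We may therefore interchange the two pairs at a cost of $O(\eta^3)$.

Put $m_k(t)=E[X_t^{\otimes k}]$. Multiply out $(\Gamma X-\eta N)^{\otimes k}$ and use (5.3):

$$\begin{aligned}
m_1(t+1)&=\Gamma m_1(t)+O(\eta^2),\\
m_3(t+1)&=\Gamma^{\otimes3}m_3(t)+O(\eta^2|m_1(t)|+\eta^3),\\
m_2(t+1)&=\Gamma^{\otimes2}m_2(t)+\eta^2G+O(\eta|m_3(t)|+\eta^2|m_1(t)|+\eta^3).
\end{aligned}$$

Here $|m_1|$ arises from $X\otimes G$ in the second line and from $\ell(X)$ in the third, and $|m_3|$ arises from $X\otimes P(X)$. All other terms in these two lines are $O(\eta E|X|^4+\eta^2E|X|^2+\eta^3)=O(\eta^3)$.

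Apply (5.1) to the three lines in turn. The first gives $m_1=O(\eta)$, and the second then gives $m_3=O(\eta^2)$. The third shows that $m_2$ is within $O(\eta^2)$ of the fixed point $\eta^2\sum_j(\Gamma^{\otimes2})^jG$ of $m\mapsto\Gamma^{\otimes2}m+\eta^2G$. This is (5.2). Since $\Gamma^j$ is a polynomial in $K$, Lemma 1 gives the last assertion. ∎

This completes the proof of the Main Result.

## VI. ERROR COVARIANCE VERSUS OUTPUT COVARIANCE

By (2.4), the two covariances differ by the bias of $X_t$. In [1], the bias is set to zero on the strength of the linear approximation $X_t\approx L$. The neglected term $Q$ generally has a mean of order $1/t$, which matters in a claim of order $1/t^2$. Symmetry removes the relevant entries of the bias, but Condition A alone does not.

**Theorem 3:** *In Case 2, $U_{ab}=O(1/t^2)$ in batch estimation and $U_{ab}=O(\eta^2)$ in on-line learning.*

*Proof:* See Appendix A.

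**Theorem 4:** *Let $n=2$, and let both sources have the centered Gumbel density $r(s)=\exp(s-\gamma-e^{s-\gamma})$, where $\gamma$ is Euler's constant. Take $\varphi_1=\varphi_2=-r'/r$. Put $\kappa=\pi^2/6$ and $\mu=-2\zeta(3)$. Then Condition A, regularity, and stability hold, but*

$$U_{12}=\frac{\kappa^2\mu}{(\kappa+1)(\kappa^2-1)}\,\frac1t+O(t^{-3/2}) \tag{6.1}$$

*in batch estimation, and*

$$U_{12}=-\frac{\kappa\mu}{2(\kappa+1)}\,\eta+O(\eta^{3/2}) \tag{6.2}$$

*in on-line learning.*

*Proof:* See Appendix B.

The leading terms are about $-1.44/t$ and $0.75\,\eta$. Rescaling the sources to unit variance merely divides them by $\kappa$. Thus the main result of [1], read as a statement about $E[y_ay_b]$ under Condition A alone, is false.

## VII. CONCLUSIONS

Under Condition A, the entries of the estimating function that belong to different pairs of sources are orthogonal, and polynomials in the Hessian keep them so. Batch estimation applies $K^{-1}$ to this function and on-line learning applies powers of $I-\eta K$, so one lemma accounts for both forms of superefficiency.

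The conclusion holds for the recovery errors whether or not the sources are symmetric. It extends to the outputs in the symmetric case and can fail for them otherwise. The separate result of [1] on the decreasing learning rate $1/t$ has not been considered.

## APPENDIX A
## PROOF OF THEOREM 3

By (2.4) and the Main Result, it suffices to bound $E[X_{ab}]$ for $a\ne b$. Let $D$ be the diagonal matrix that reverses the sign of the $a$th coordinate. Then $Ds$ has the law of $s$, and

$$g(Ds,DXD)=Dg(s,X)D,\qquad (DXD)_{ab}=-X_{ab}.$$

For batch estimation, let $\Omega$ be the event that $\delta\le\delta_0$ for both the sample $s(i)$ and the reflected sample $Ds(i)$. This event is invariant under reflection and has probability $1-O(1/t^2)$. On $\Omega$, the solution in $B$ is unique, so reflection sends $X_t$ to $DX_tD$. Hence $E[X_{ab}1_\Omega]=0$. Since $X_t$ is bounded, $E[X_{ab}]=O(1/t^2)$.

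For on-line learning, let $X_t^*$ be the run on the reflected data, and put $\tilde X_t=DX_t^*D$. Then $E[\tilde X_t]=DE[X_t]D$. Moreover, $\tilde X_t$ follows the learning rule on the original data, under the same convention L1 or L2.

The map $X\mapsto N$ is $O(M)$-Lipschitz on $B$. The map $X\mapsto E_s[N]$ is $O(\rho)$-Lipschitz there, because its derivative vanishes at $0$. Thus, for $X,\tilde X\in B$ updated by the same example,

$$E_s|Y-\tilde Y|^2\le(1-2\lambda\eta+C\rho\eta+C\eta^2)|X-\tilde X|^2\le(1-\lambda\eta)|X-\tilde X|^2 .$$

Take square roots, apply the Cauchy–Schwarz inequality, and make the interchange of Section V in both runs. This gives

$$E|X_{t+1}-\tilde X_{t+1}|\le(1-\lambda\eta/2)\,E|X_t-\tilde X_t|+O(\eta^3).$$

By (5.1), $E[X_t]-DE[X_t]D=O(\eta^2)$. The $(a,b)$ entry of this matrix is $2E[X_{ab}]$. ∎

## APPENDIX B
## CALCULATION OF THE BIAS IN THEOREM 4

Here $\varphi(s)=e^{s-\gamma}-1$, and $e^{s_a-\gamma}$ is a standard exponential variable. For either source, $E[s_a^2]=\kappa$ and $E[s_a^3]=\mu$. With $\varphi$ and its derivatives evaluated at $s_a$,

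$$E[\varphi]=E[\varphi s_a^2]=0,\qquad E[\varphi s_a]=E[\varphi']=E[\varphi'']=E[\varphi^2]=E[\varphi\varphi']=1 .$$

The identities involving $s_a$ follow by integration by parts. Regularity holds with $\rho_0=1/7$ and

$$M=C(1+|s|)^4(1+e^{s_1}+e^{s_2})e^{|s|/7}.$$

By (3.1), $K$ multiplies each diagonal entry by a positive number and acts on $(X_{12},X_{21})$ by

$$\begin{bmatrix}\kappa&1\\1&\kappa\end{bmatrix}. \tag{B.1}$$

Since $\kappa>1$, $K$ is positive definite. Put $w_t=E[X_{12}+X_{21}]$, so that $U_{12}=\kappa w_t+V_{12}$.

Call a quadratic form *mixed* if each of its monomials is a diagonal entry times an off-diagonal entry. Lemma 1 applies to every such monomial. Direct expansion gives

$$H(X,X)_{12}=E_s\!\left[\varphi'(s_1)(Xs)_1(Xs)_2+\tfrac12\varphi''(s_1)(Xs)_1^2s_2\right]=\tfrac\mu2X_{12}^2+\text{a mixed form}. \tag{B.2}$$

Since $((KX)X)_{12}$ is mixed, $P(X)_{12}$ has the same form. The $(2,1)$ entries are obtained by exchanging the indices.

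*Batch estimation:* By (4.2), with $Z=K^{-1}F(s)$,

$$KE[X_t]=\frac1t\{E[g_1(s)Z]-E[H(Z,Z)]\}+O(t^{-3/2}).$$

From (B.1),

$$Z_{12}=\frac{\kappa\varphi(s_1)s_2-\varphi(s_2)s_1}{\kappa^2-1},\qquad E[Z_{12}^2]=\frac{\kappa}{\kappa^2-1}.$$

Furthermore,

$$(g_1(s)Z)_{12}=\varphi'(s_1)s_2(Z_{11}s_1+Z_{12}s_2)+\varphi(s_1)(Z_{21}s_1+Z_{22}s_2).$$

Because $Z_{cd}\in\mathcal H_{cd}$, the terms in $Z_{11}$ and $Z_{21}$ average to zero over $s_2$, and the term in $Z_{22}$ averages to zero over $s_1$. The remaining term has mean $\kappa\mu/(\kappa^2-1)$. By (B.2) and Lemma 1, $E[H(Z,Z)_{12}]$ is half of this value. Adding the $(1,2)$ and $(2,1)$ entries, we obtain

$$(\kappa+1)w_t=\frac{\kappa\mu}{(\kappa^2-1)t}+O(t^{-3/2}).$$

Together with Theorem 1, this proves (6.1).

*On-line learning:* The covariance matrix of $(F_{12},F_{21})$ is also (B.1), with eigenvalues $\kappa\pm1$. Hence (5.2) gives

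$$E[X_{12}^2+X_{21}^2]=\sum_{\nu=\kappa\pm1}\frac{\eta^2\nu}{1-(1-\eta\nu)^2}+O(\eta^2)=\eta+O(\eta^2).$$

By (5.2) and Lemma 1, mixed forms in $X_t$ have mean $O(\eta^2)$. Using (5.3) and (B.2) in the recursion for $m_1$, we get

$$w_{t+1}=\{1-(\kappa+1)\eta\}w_t-\tfrac\mu2\eta^2+O(\eta^{5/2}).$$

By (5.1), $w_t=-\mu\eta/\{2(\kappa+1)\}+O(\eta^{3/2})$. Together with Theorem 2, this proves (6.2). ∎

## REFERENCES

[1] S. Amari, "Superefficiency in blind source separation," *IEEE Trans. Signal Processing*, vol. 47, pp. 936–944, 1999.

[2] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 1712–1725, 1997.

[3] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, 1996.

[4] S. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

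[5] L.-Q. Zhang, S. Amari, and A. Cichocki, "Semiparametric model and superefficiency in blind deconvolution," *Signal Processing*, vol. 81, pp. 2535–2553, 2001.

[6] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

[7] P. Rilstone, V. K. Srivastava, and A. Ullah, "The second-order bias and mean squared error of nonlinear estimators," *J. Econometrics*, vol. 75, pp. 369–395, 1996.

[8] S. Amari, "A theory of adaptive pattern classifiers," *IEEE Trans. Electron. Comput.*, vol. EC-16, pp. 299–307, 1967.

[9] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, pp. 1348–1382, 2020.

[10] S. Allmeier and N. Gast, "Computing the bias of constant-step stochastic approximation with Markovian noise," in *Advances in Neural Information Processing Systems*, 2024, arXiv:2405.14285.
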